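\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Small-Time Approximate Controllability of Generic\\ Quantum Systems with Unbounded Drift:\\ A Sharp Threshold for Real Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
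A finite-dimensional quantum system with one control field has a positive control time, however strong the field. We show that in infinite dimension the time needed for approximate control typically vanishes. For every unbounded self-adjoint drift, a dense $G_\delta$ set of bounded control Hamiltonians allows every unitary operator to be approximated, in the strong topology, in arbitrarily small time. For a bounded drift, none does. If the drift has compact resolvent, the property is also prevalent: one random trace-class perturbation, of arbitrarily small norm, confers it almost surely on any prescribed bounded control Hamiltonian. No growth rate of the eigenvalues is required. A critical growth appears once the decay of the couplings is prescribed, and we determine it for real Gaussian couplings. Let the drift be diagonal with eigenvalues $\lambda_k\ge0$, and let the control Hamiltonian have entries $s_js_kG_{jk}$, where $(s_k)$ is positive and square-summable and $G$ is an infinite GOE matrix. Almost surely, the approximate control time vanishes if and only if $\sum_k\lambda_k^2s_k^2=\infty$. In that case the $d$-level truncations perform any fixed state transfer, to any fixed accuracy, in time $O_\Prob\big((\sum_{k\le d}\lambda_k^2s_k^2)^{-1/2}\big)$, and this order is attained.
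\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{s} a positive quantum speed limit the rule or the exception? For a system with finitely many levels and one control field it is the rule. The field cannot change the populations of the eigenspaces of the control Hamiltonian, so the drift has to do this work, at a finite rate. The resulting minimum-time problem has been studied by geometric methods \cite{KBG,AC,ABGS}, and its value is bounded above by a multiple of the weight of a minimum spanning tree (MST) of the interaction graph when the control spectrum is rationally independent \cite{Flux}.

In infinite dimension, bounded control operators do not give exact controllability \cite{BMS}, and one asks for approximate controllability. In large time this is a generic property \cite{MS}. In small time, both behaviours occur. There are obstructions for uniform electric fields with at most quadratic potentials \cite{BCT} and for finitely many rank-one controls \cite{Lonigro}. Small-time approximate controllability holds for several Schr\"odinger equations with two or more inputs \cite{BP1,BP2,BDP}. With a single input, it was obtained in \cite{BCC} for a specific system whose drift eigenvalues grow faster than $k^5$. These results exploit the structure of the system at hand, and do not say which behaviour is typical for a single input.

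Chambrion and Mendico approach this question through $d$-level systems with drift eigenvalues $k^a$ and a Haar-distributed control eigenbasis. They prove that the control time tends to zero for $a>3/2$ \cite{CM1}. For $a=3/2$ they conjecture that the MST bound decays like $(\ln d)^{-1/2}$ \cite{CM2}; see \cite{Vecer} for a subsequent comparison of Haar and Gaussian spanning trees. Two things separate this model from the infinite-dimensional problem. The exponent $3/2$ is critical for an upper bound, and not necessarily for the control time. Moreover, there is no Haar measure in infinite dimension, so the model supplies no limiting system.

This letter treats generic infinite-dimensional systems directly. Throughout, genericity is understood among bounded operators, not among multiplication potentials, and the amplitude of the control is unrestricted.

\emph{Contributions.} (i) We prove that small-time approximate controllability is Baire-generic exactly when the drift is unbounded, whatever its spectral type. When the drift has compact resolvent, it also holds for almost every control Hamiltonian in the sense of prevalence (Theorem~\ref{T_generic}, Section~\ref{S_generic}). (ii) For nonnegative diagonal drifts and real Gaussian couplings $s_js_kG_{jk}$, we give a necessary and sufficient condition on the spectral growth, including the borderline case (Theorem~\ref{T_gauss}, Section~\ref{S_gauss}). (iii) In the same ensemble, we find the rate at which the transfer times of the truncations vanish. At critical polynomial growth it is $(\ln d)^{-1/2}$ (Theorem~\ref{T_rate}, Section~\ref{S_gauss}).

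\section{Problem Formulation}\label{S_problem}

Let $\cH$ be a separable infinite-dimensional complex Hilbert space. The inner product is linear in its second argument, and $xy^*$ denotes the operator $\psi\mapsto\langle y,\psi\rangle x$. We consider
\begin{equation}\label{E_system}
\iu\dot\psi(t)=\big(A+u(t)B\big)\psi(t),
\end{equation}
where $A$ is self-adjoint, $B$ is bounded and self-adjoint, and $u:[0,T]\to\R$ is piecewise continuous. The unitary map $U:\psi(0)\mapsto\psi(T)$, defined by the Dyson series, is a \emph{propagator of duration} $T$. For fixed $u$, it is Lipschitz in $B$ for the operator norm, with constant $\|u\|_{L^1}$.

For unit vectors $\psi_0,\psi_1$, let $\tau_\eps(\psi_0,\psi_1)$ be the infimum of the durations of propagators with $\|U\psi_0-\psi_1\|<\eps$. The approximate state-to-state control time $\tau_{SS}$ is its supremum over $\psi_0$, $\psi_1$ and $\eps>0$.

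We call \eqref{E_system} \emph{small-time controllable} if, for every unitary $V$, every finite set $\Psi$ of unit vectors and every $\eps>0$, some propagator $U$ of duration less than $\eps$ satisfies
\begin{equation}\label{E_task}
\|(U-V)\psi\|<\eps\qquad\text{for all }\psi\in\Psi .
\end{equation}
This implies $\tau_{SS}=0$. We write $\cS(A)$ for the set of bounded self-adjoint $B$ for which \eqref{E_system} is small-time controllable.

The only obstruction we need is a form of the flux bound of \cite{Flux}.

\begin{proposition}\label{P_limit}
Let $\Pi$ be an orthogonal projection commuting with $B$, with $\Ran\Pi\subset\Dom A$. Every solution of unit norm satisfies
\begin{equation}\label{E_flux}
\big|\,\|\Pi\psi(T)\|-\|\Pi\psi(0)\|\,\big|\le T\|A\Pi\| .
\end{equation}
In particular, $\tau_{SS}\ge1/\|A\Pi\|>0$ if $\Pi\ne0,I$.
\end{proposition}

\begin{IEEEproof}
The operator $A\Pi$ is bounded by the closed graph theorem, and $\iu\frac{d}{dt}\Pi\psi=(A\Pi)^*\psi+uB\Pi\psi$. The last term does not change $\|\Pi\psi\|$, which gives \eqref{E_flux}. For the second claim, take $\psi_0\in\Ran\Pi$ and $\psi_1\in\ker\Pi$.
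\end{IEEEproof}

\emph{Generic control Hamiltonians.} The first result says that no growth condition beyond unboundedness is needed.

\begin{theorem}\label{T_generic}
Let $A$ be self-adjoint on $\cH$.
\begin{itemize}
\item[(a)] If $A$ is bounded, then $\tau_{SS}\ge1/\|A\|$ for every bounded self-adjoint $B$, so $\cS(A)$ is empty.
\item[(b)] If $A$ is unbounded, then $\cS(A)$ is a dense $G_\delta$ subset of the bounded self-adjoint operators, for the operator norm.
\item[(c)] Suppose that $A$ has compact resolvent, and let $\gamma>0$. There is a random self-adjoint operator $C$, with values in a compact subset of the trace class and with trace norm at most $\gamma$, such that
\[
\Prob\big(B_0+C\in\cS(A)\big)=1\qquad\text{for every bounded self-adjoint }B_0 .
\]
\end{itemize}
\end{theorem}

The law of $C$ does not depend on $B_0$. Part (c) therefore says that $\cS(A)$ is \emph{prevalent} \cite{HSY}, which is the translation-invariant meaning of ``almost every'' in a Banach space. A perturbation of finite rank would not suffice for $B_0=0$: its kernel contains a nonzero vector of $\Dom A$, so Proposition~\ref{P_limit} applies (compare \cite{Lonigro}).

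\emph{Gaussian control Hamiltonians.} We next prescribe how fast the couplings decay.

\begin{assumption}[Real Gaussian ensemble]\label{A_gauss}
In an orthonormal basis $(\phi_k)_{k\ge1}$,
\[
A\phi_k=\lambda_k\phi_k,\qquad \langle\phi_j,B\phi_k\rangle=s_js_kG_{jk},
\]
where $\lambda_k\ge0$, $s_k>0$ and $\sum_ks_k^2<\infty$. The variables $G_{jk}=G_{kj}$, $j\le k$, are independent centred real Gaussians of variance $1+\delta_{jk}$.
\end{assumption}

Then $B$ is almost surely Hilbert--Schmidt. On a block where $s_k$ is constant, it is a matrix of the Gaussian orthogonal ensemble (GOE), the real counterpart of the isotropic ensembles of \cite{CM2}. No monotonicity or regularity of $(\lambda_k)$ or $(s_k)$ is assumed.

\begin{theorem}\label{T_gauss}
Let Assumption~\ref{A_gauss} hold. If
\begin{equation}\label{E_series}
\sum_{k\ge1}\lambda_k^2s_k^2=\infty,
\end{equation}
then almost surely \eqref{E_system} is small-time controllable, and $\tau_{SS}=0$. If the series converges, then almost surely $\tau_{SS}>0$.
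\end{theorem}

\emph{Truncations.} Let $\Pi_d$ be the projection onto the span of $\phi_1,\dots,\phi_d$. Define $\tau^{(d)}_\eps$ as $\tau_\eps$, with $A$ and $B$ replaced by $A\Pi_d$ and $\Pi_dB\Pi_d$, and put $\Sigma_d=\sum_{k\le d}\lambda_k^2s_k^2$. We write $X_d=O_\Prob(a_d)$ if $\limsup_d\Prob(X_d>ca_d)\to0$ as $c\to\infty$, and $X_d\asymp_\Prob a_d$ if in addition $1/X_d=O_\Prob(1/a_d)$.

\begin{theorem}\label{T_rate}
Let Assumption~\ref{A_gauss} and \eqref{E_series} hold, and fix $0<\eps<1$. Let $\psi_0,\psi_1$ be unit vectors, which may depend measurably on $B$ but not on $d$. Then $\tau^{(d)}_\eps(\psi_0,\psi_1)=O_\Prob(\Sigma_d^{-1/2})$. If $\psi_0,\psi_1$ are orthogonal eigenvectors of $B$, then $\tau^{(d)}_\eps(\psi_0,\psi_1)\asymp_\Prob\Sigma_d^{-1/2}$.
\end{theorem}

For $\lambda_k=k^a$ and $s_k=k^{-b}$ with $b>1/2$, the control time thus vanishes exactly when $a\ge b-\frac12$. At equality, $\Sigma_d\sim\ln d$. Every exponent $a>0$ is therefore critical for one rate of decay of the couplings.

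\section{Averaged Propagators and the Interaction Graph}\label{S_tools}

As in randomised Hamiltonian simulation \cite{Campbell}, it is convenient to average over controls and to select a good one at the end. This section applies equally to finite-dimensional spaces.

For $T\ge0$, let $\cC_T$ be the set of operators that belong, for every $T'>T$, to the strong closure of the convex hull of the propagators of duration at most $T'$. It is a convex set of contractions. Controls can be concatenated, and multiplication of contractions is strongly continuous, so
\[
\cC_T\,\cC_{T'}\subset\cC_{T+T'} .
\]
If $Q_n\in\cC_{T_n}$, $T_n\to T$ and $Q_n\to Q$ strongly, then $Q\in\cC_T$. We use these two properties without further comment.

\begin{proposition}\label{P_select}
Let $Q\in\cC_T$, let $(\psi_i,\psi_i')$ be finitely many pairs of unit vectors, and let $\eps>0$. Some propagator $U$ of duration at most $T+\eps$ satisfies
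\[
\sum_i\|U\psi_i-\psi_i'\|^2\le2\sum_i\|Q\psi_i-\psi'_i\|+\eps .
\]
In particular, $B\in\cS(A)$ if $\cC_0$ contains all unitary operators.
\end{proposition}

\begin{IEEEproof}
For unitary $U$, the left side equals $2\,\mathrm{Re}\sum_i\langle\psi_i',\psi_i'-U\psi_i\rangle$. This expression is affine and strongly continuous in $U$. Its infimum over the propagators is therefore at most its value at $Q$.
\end{IEEEproof}

\emph{Non-resonant control Hamiltonians.} We call $B$ \emph{non-resonant} if it has an orthonormal eigenbasis $(e_j)$ whose eigenvalues $(\beta_j)$ are linearly independent over $\mathbb{Q}$. In this setting, matrices are written in the basis $(e_j)$ unless stated otherwise. Let $E_n$ be the span of $e_1,\dots,e_n$ and $P_n$ the projection onto it. Every unitary operator is a strong limit of operators $V_mP_m$ with $V_m$ unitary on $E_m$. Hence $B\in\cS(A)$ as soon as
\begin{equation}\label{E_goal}
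VP_m\in\cC_0\qquad\text{for all $m$ and all unitaries $V$ of }E_m .
\end{equation}
By Givens elimination, such a $V$ is a product of diagonal unitaries and of at most $m(m-1)/2$ rotations
\begin{equation}\label{E_givens}
\exp\big(-\iu\theta(e_je_l^*+e_le_j^*)\big),\qquad j\ne l,\quad 0\le\theta\le\pi/2 .
\end{equation}

A Hermitian matrix $K$ on $E_n$ is \emph{available} if $e^{-\iu tK}P_n\in\cC_t$ for all $t\ge0$. The next statement combines the convexification used in \cite{KBG,AC} with the Zeno limit \cite{FP}.

\begin{proposition}\label{P_avail}
Let $B$ be non-resonant.
\begin{itemize}
\item[(i)] $\cC_0$ contains every diagonal contraction.
\item[(ii)] The available matrices on $E_n$ form a convex set. It is stable under the addition of real diagonal matrices, and under $K\mapsto Z^*KZ$ for diagonal contractions $Z$. If $U$ is the propagator of a continuous path of available matrices on $[0,T]$, then $UP_n\in\cC_T$.
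\item[(iii)] If $K$ is available on $E_m$ and $|K_{jl}|\ge\kappa>0$ for all $j\ne l$, then $VP_m\in\cC_{m^2/\kappa}$ for every unitary $V$ of $E_m$.
\item[(iv)] If $E_n\subset\Dom|A|^{1/2}$, the matrix $K^{(n)}$ of the quadratic form of $A$ on $E_n$ is available.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) The control $u=\theta/t$ on $[0,t]$ gives $e^{-\iu(tA+\theta B)}$, which tends strongly to $e^{-\iu\theta B}$ as $t\to0$. By Kronecker's theorem, these limits are strongly dense among the diagonal unitaries. A diagonal contraction is the mean of two diagonal unitaries.

(ii) Convexity and stability under real diagonal terms follow from (i) and the Lie product formula. Stability under diagonal unitaries $Z$ follows from (i). For a contraction $Z$, let $\hat Z$ be diagonal with independent, two-valued, unimodular entries and $\E\hat Z=Z$. Then $Z^*KZ-\E[\hat Z^*K\hat Z]$ is real and diagonal. The statement about paths follows by piecewise constant approximation.

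(iii) Apply (ii) with $Z$ supported on $\{j,l\}$. It shows that $\kappa(e_je_l^*+e_le_j^*)$ is available, so each rotation \eqref{E_givens} takes time at most $\pi/(2\kappa)$.

(iv) The spectral theorem and dominated convergence give $P_ne^{-\iu tA}P_n=P_n-\iu tK^{(n)}+o(t)$. Hence $(P_ne^{-\iu tA/N}P_n)^N\in\cC_t$ converges to $e^{-\iu tK^{(n)}}P_n$ as $N\to\infty$.
\end{IEEEproof}

\section{Generic Control Hamiltonians}\label{S_generic}

Part (a) of Theorem~\ref{T_generic} follows from Proposition~\ref{P_limit}, because every self-adjoint $B$ commutes with a projection other than $0$ and $I$. For part (b), we tilt the eigenvectors of $B$ slightly towards a state of very high energy.

\begin{IEEEproof}[Proof of Theorem~\ref{T_generic}(b)]
Let $\mathcal O(V,\Psi,\eps)$ be the set of $B$ for which \eqref{E_task} can be achieved in time less than $\eps$. It is open. The unit sphere is separable, and so is the unitary group in the strong topology, so $\cS(A)$ is the intersection of countably many such sets. By Baire's theorem, it suffices to show that each of them is dense.

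Fix $B_0$ and a small $\theta>0$. By the spectral theorem, $B_0$ is a norm limit of operators with finite spectrum. Perturbing the diagonal entries of such an operator one at a time, we get a non-resonant $B_1$ with $\|B_1-B_0\|\le\theta$. Let $(e_j)$ be its eigenbasis. Choose $m\ge2$ and a unitary $V_m$ of $E_m$ with $\|(V_mP_m-V)\psi\|\le\theta$ for $\psi\in\Psi$.

As $L\to\infty$, the projection onto $\mathbf 1_{[-L,L]}(A)E_m$ tends to $P_m$ in norm. Hence, for some $L$, a unitary $W$ with $\|W-I\|\le\theta$ maps $E_m$ into $\Ran\mathbf 1_{[-L,L]}(A)$. Put $v=m^{-1/2}\sum_{j\le m}We_j$. Since $A$ is unbounded, there are unit vectors $\chi_n\in\Ran\mathbf 1_{[\omega_n,\omega_n+1]}(A)$ with $L+1<|\omega_n|\to\infty$.

Let $W_n$ be $W$ followed by the rotation of angle $\theta$ in the plane of $v$ and $\chi_n$. Then $\|W_n-I\|\le2\theta$, and for $j,l\le m$,
\[
W_ne_j=We_j+\frac{(\cos\theta-1)v+\sin\theta\,\chi_n}{\sqrt m},\qquad
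\langle W_ne_j,AW_ne_l\rangle=\frac{\omega_n\sin^2\theta}{m}+O(1).
\]
The operator $B=W_nB_1W_n^*$ is non-resonant, with eigenbasis $(W_ne_j)$. For this $B$, Proposition~\ref{P_avail}(iii)--(iv) shows that $Q=W_nV_mP_mW_n^*$ belongs to $\cC_{T_n}$, where $T_n\to0$. Also $\|(Q-V)\psi\|\le5\theta$ on $\Psi$. By Proposition~\ref{P_select}, $B\in\mathcal O(V,\Psi,\eps)$ if $10|\Psi|\theta<\eps^2$ and $n$ is large. Finally, $\|B-B_0\|\le\theta+4\theta(\|B_0\|+\theta)$, which is arbitrarily small.
\end{IEEEproof}

\emph{Prevalence.} The preceding perturbation depends on $B_0$ and makes its spectrum pure point. Part (c) needs another mechanism, since a trace-class perturbation cannot remove absolutely continuous spectrum.

We couple a low-energy state $v$ to one randomly chosen high level and drive this transition off resonance. This produces the light shift of atomic physics, which is a phase on $v$ alone. A bounded $B_0$ cannot couple the low levels appreciably at most of the candidate frequencies. It may still couple the chosen level to higher ones, and we remove this effect by averaging over the phase of the pulse.

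For the rest of this section, $A$ has compact resolvent. Thus $A\phi_k=\lambda_k\phi_k$ in an orthonormal basis, with $|\lambda_k|\to\infty$. Let $\Pi_m$ be the projection onto the span of $\phi_1,\dots,\phi_m$.

\begin{proposition}\label{P_shift}
Let $v\in\Ran\Pi_m$ be a unit vector, and let $\alpha\in[0,2\pi]$, $c,\eps\in(0,1)$ and $L\ge1$. There is a nonempty finite set $\cJ$ of integers larger than $m$ with the following property. For every self-adjoint $B_0$ with $\|B_0\|\le L$, and for all but at most $\eps|\cJ|$ indices $k\in\cJ$, the system with
\[
B=B_0+c\,(v\phi_k^*+\phi_kv^*)
\]
admits $Q\in\cC_\eps$ such that $\|(Q-e^{-\iu\alpha vv^*})\Pi_m\|\le\eps$.
\end{proposition}

\begin{IEEEproof}
Implicit constants depend only on $m$, $c$, $L$ and $\|A\Pi_m\|$. Note that $\|B\|\le2L$.

\emph{One pulse.} Let $N\ge1$ be an integer and $\delta>0$. Put
\[
\eta^2=\frac{2\pi\alpha}{c^2N},\qquad \nu=\lambda_k+\frac{2\pi}{\delta},\qquad u(t)=\frac{2\eta}{\delta}\cos(\nu t+\vartheta)\quad(0\le t\le\delta).
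\]
Let $Q_1\in\cC_\delta$ be the mean of the propagator over $\vartheta\in[0,2\pi]$, and write $B(t)=e^{\iu tA}Be^{-\iu tA}$. In the Dyson expansion, the first-order term has mean zero, and the remainder after the second order has norm at most $(\|u\|_{L^1}\|B\|)^3/6$. Hence
\begin{equation}\label{E_dyson}
e^{\iu\delta A}Q_1=I-\eta^2\,\Xi+O(N^{-3/2}),\qquad
\Xi=\frac{2}{\delta^2}\int_0^\delta\!\!\int_0^t\cos\big(\nu(t-s)\big)B(t)B(s)\,ds\,dt .
\end{equation}

\emph{The second-order term.} Set $f_t(x)=\delta^{-1}\int_0^te^{\iu sx}ds$. For $0\le t\le\delta$, this function is $\delta$-Lipschitz and bounded in modulus by $h(x)=\min\{1,2/(\delta|x|)\}$. For $j\le m$,
\[
\Xi\phi_j=\frac1\delta\sum_\pm\int_0^\delta e^{\pm\iu\nu t}B(t)\,f_t(A-\lambda_j\mp\nu)\big(B_0\phi_j+c\langle v,\phi_j\rangle\phi_k\big)\,dt .
\]
We keep the term that has the upper sign and the vector $\phi_k$, and bound the other three with $h$. In the retained term, the argument of $f_t$ is $-\lambda_j-2\pi/\delta$. Replacing it by $-2\pi/\delta$ costs $O(\delta)$ and gives $c\langle v,\phi_j\rangle\,g(\delta A)B\phi_k$, where
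\[
g(x)=\frac1{2\pi\iu}\int_0^1(e^{2\pi\iu r}-1)e^{\iu rx}\,dr .
\]
The function $g$ is Lipschitz, vanishes at infinity, and has $g(0)=\iu/(2\pi)$. Since $B\phi_k=cv+B_0\phi_k$, we obtain
\begin{equation}\label{E_Xi}
\Xi\,\Pi_m=\frac{\iu c^2}{2\pi}vv^*+O(\delta+r_k),
\end{equation}
where
\[
r_k=\|g(\delta A)B_0\phi_k\|+\sum_{j\le m}\Big(h(\lambda_k-\lambda_j+\nu)+\sum_\pm\|h(A-\lambda_j\mp\nu)B_0\phi_j\|\Big).
\]

\emph{Repetition.} By \eqref{E_dyson} and \eqref{E_Xi}, $\|(Q_1-e^{-\iu\alpha vv^*/N})\Pi_m\|=O(N^{-3/2}+\delta+r_k)$. The operator $Q_1$ is a contraction and $e^{-\iu\alpha vv^*/N}$ preserves $\Ran\Pi_m$. A telescoping sum therefore gives
\[
\|(Q_1^N-e^{-\iu\alpha vv^*})\Pi_m\|=O\big(N^{-1/2}+N\delta+Nr_k\big).
\]
Fix $N$ large, and then $\delta\le\eps/N$ small. There is then $r_*>0$, independent of $B_0$ and $k$, such that $Q=Q_1^N$ has the required properties whenever $r_k\le r_*$.

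\emph{Most levels are good.} Choose $\cJ$ so that the numbers $\lambda_k$, $k\in\cJ$, are at mutual distance at least $2/\delta$. Such sets exist with arbitrarily large cardinality. For any $2/\delta$-separated points $x_k$,
\[
\sum_kh(x_k)^2\le2(1+\pi^2/6)<6 .
\]
By the spectral theorem, each term of $r_k$ that involves $h$ therefore has mean square at most $6L^2/|\cJ|$ over $k\in\cJ$.

For the remaining term, note that $g(\delta A)$ is compact. For any finite-rank operator $Y$,
\[
\frac1{|\cJ|}\sum_{k\in\cJ}\|g(\delta A)B_0\phi_k\|\le L\|g(\delta A)-Y\|+\frac{L\|Y\|_{\mathrm{HS}}}{\sqrt{|\cJ|}} .
\]
The mean of $r_k$ over $\cJ$ thus tends to zero as $|\cJ|\to\infty$, uniformly in $B_0$. Take $\cJ$ so large that this mean is at most $\eps r_*$, and apply Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T_generic}(c)]
Choose unit vectors $v_n\in\Ran\Pi_n$ and angles $\alpha_n\in[0,2\pi]$ such that every pair $(v,\alpha)$, with $\|v\|=1$ and $\alpha\in[0,2\pi]$, is a cluster point of $(v_n,\alpha_n)$. Choose $c_n\in(0,1)$ with $2\sum_nc_n\le\gamma$. Let $\cJ_n$ be the set given by Proposition~\ref{P_shift} for $v_n$, $\alpha_n$, $c_n$, $m=L=n$ and $\eps=2^{-n}$. Draw $k_n$ uniformly from $\cJ_n$, independently for different $n$, and put
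\[
C=\sum_nC_n,\qquad C_n=c_n(v_n\phi_{k_n}^*+\phi_{k_n}v_n^*).
\]
The trace norm of $C_n$ is $2c_n$. Hence $C$ has trace norm at most $\gamma$ and is a continuous trace-class-valued function on the compact space $\prod_n\cJ_n$.

Fix $B_0$ and $n\ge\|B_0\|+\gamma$. The operator $B_0+C-C_n$ has norm at most $n$ and is independent of $k_n$. Apply Proposition~\ref{P_shift} to it; the sufficient condition $r_{k_n}\le r_*$ is measurable. With probability at least $1-2^{-n}$, the system with $B=B_0+C$ admits $Q_n\in\cC_{2^{-n}}$ such that
\[
\|(Q_n-e^{-\iu\alpha_nv_nv_n^*})\Pi_n\|\le2^{-n}.
\]
By the Borel--Cantelli lemma, almost surely this holds for all large $n$. Passing to subsequences, we find that $\cC_0$ contains every operator $e^{-\iu\alpha vv^*}$. Their products include all unitaries that differ from $I$ by an operator of finite rank, and these are strongly dense in the unitary group. Proposition~\ref{P_select} completes the proof.
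\end{IEEEproof}

\section{The Real Gaussian Ensemble}\label{S_gauss}

The series \eqref{E_series} can diverge while its terms tend to zero, so we must use many high levels at once. We first show that the high-energy tails of any two eigenvectors of $B$ are correlated. We then turn this correlation into a fast transfer. Assumption~\ref{A_gauss} is in force, and $S$ denotes the operator with $S\phi_k=s_k\phi_k$.

\begin{proposition}\label{P_as}
Almost surely, the following statements hold.
\begin{itemize}
\item[(i)] $B$ is non-resonant, with an eigenbasis $(e_j)$ that is real in the basis $(\phi_k)$.
\item[(ii)] $\langle e_j,S^2e_l\rangle\ne0$ for all $j,l$.
\item[(iii)] If $\sum_k\lambda_ks_k^2<\infty$, then $\bigcup_nE_n$ is contained in $\Dom A^{1/2}$ and is a core for $A^{1/2}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
\emph{Dense ranges.} Let $(t_i)$ be positive and square-summable, and put $z_j=\sum_it_iG_{ij}\phi_i$. Fix $k$. The $i$th coordinate of $n^{-1}\sum_{j\le n}G_{kj}z_j$ tends to $t_i\delta_{ik}$ in $L^2(\Prob)$, by the law of large numbers, and its $L^2$ norm is at most a constant times $t_i$. The vector itself thus tends to $t_k\phi_k$ in mean square. Almost surely, the $z_j$ therefore span a dense subspace.

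With $t_i=s_i$, this shows that $B$ has dense range, so it is injective. Under the hypothesis of (iii), take $t_i=(1+\lambda_i)^{1/2}s_i$. Then $(I+A)^{1/2}B$ is Hilbert--Schmidt and has dense range. Since $Be_j=\beta_je_j$ with $\beta_j\neq0$, the vectors $(I+A)^{1/2}e_j$ are well defined and span a dense subspace. This proves (iii).

\emph{Null sets.} We work in the separable space of real symmetric Hilbert--Schmidt matrices, in the basis $(\phi_k)$. The entries of $B$ on and above the diagonal are independent and have densities. By Fubini's theorem, a Borel set is null if its points are isolated on every line in some fixed coordinate direction. In particular, if $\Phi$ is a real $C^1$ function on an open set, then
\begin{equation}\label{E_null}
\{\Phi=0,\ d\Phi\ne0\}=\bigcup_{j\le k}\{\Phi=0,\ \partial_{jk}\Phi\ne0\}\quad\text{is null.}
\end{equation}

\emph{Eigenvalues.} Fix integers $q\ge2$ and $k\ge1$, and a rational interval $[a,b]\not\ni0$. Consider the operators whose spectrum in $[a,b]$ is a single eigenvalue in $(a,b)$, of multiplicity $q$, with eigenspace not orthogonal to $\phi_k$. By first-order perturbation theory \cite{Kato}, adding $t\phi_k\phi_k^*$ splits this eigenvalue for all small $t\ne0$. The set is therefore null, and the eigenvalues of $B$ are almost surely simple.

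Simple nonzero eigenvalues and their real unit eigenvectors are locally smooth functions of the operator \cite{Kato}. By separability, countably many such local branches suffice. For a nontrivial finite integer combination $\Phi=\sum_jn_j\beta_j$, the gradient is $\sum_jn_je_je_j^*\ne0$. Now \eqref{E_null} gives (i).

\emph{Eigenvectors.} Statement (ii) is clear for $j=l$. For $j\ne l$, let $\Phi=\langle e_j,S^2e_l\rangle$. Conjugating the operator by a rotation of $e_j$ towards a real unit vector $v\perp e_j,e_l$ changes $\Phi$ at the rate $\langle v,S^2e_l\rangle$. If $\Phi=0$ and $d\Phi=0$, then $e_l$ is thus an eigenvector of $S^2$. Since $0<s_k\to0$, it lies in $\Ran\Pi_N$ for some $N$. The equation $Be_l=\beta_le_l$ then makes the matrix $(G_{ik})_{N<i\le2N,\,k\le N}$ singular, which has probability zero. Together with \eqref{E_null}, this gives (ii).
\end{IEEEproof}

We order the eigenvalues by decreasing modulus, and take the first nonzero coordinate of each $e_j$ to be positive.

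\begin{proposition}\label{P_tails}
Let $\Lambda_n$ be deterministic bounded operators with $\Lambda_n\phi_k=\omega_{n,k}\phi_k$ and $\omega_{n,k}\ge0$. Suppose that $\sup_n\omega_{n,k}<\infty$ for each $k$, and that $\kappa_n=\sum_k\omega_{n,k}s_k^2\to\infty$. Then $\Gamma_n=B\Lambda_nB/\kappa_n$ satisfies
\[
\|\Gamma_n\|=O_\Prob(1),\qquad|\langle e_j,\Gamma_ne_l\rangle|\asymp_\Prob1\quad\text{for all }j,l .
\]
Moreover, almost surely, for every $m$ there are $c>0$ and infinitely many $n$ such that
\begin{equation}\label{E_tails}
c\,\kappa_n\le|\langle e_j,\Lambda_ne_l\rangle|\le\kappa_n/c\qquad\text{for all }j,l\le m .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write $\Gamma_n=\sum_kp_{n,k}z_kz_k^*$, where $z_k=\sum_is_iG_{ik}\phi_i$ and $p_{n,k}=\omega_{n,k}s_k^2/\kappa_n$. The weights $p_{n,k}$ sum to one, and each tends to zero as $n\to\infty$. The upper bounds follow from $\E\,\mathrm{tr}\,\Gamma_n\le2\sum_is_i^2$.

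For the lower bound we use the Carbery--Wright inequality \cite[Th.~8]{CW}: a nonzero real polynomial $Y$ of degree at most two in independent Gaussian variables satisfies
\[
\Prob(|Y|\le t)\le c_0\,(t/\E|Y|)^{1/2}\qquad(t>0),
\]
with an absolute constant $c_0$. The bound does not depend on the number of variables, so it extends to $L^1$ limits of such polynomials.

Let $\mathfrak G_N$ be the $\sigma$-field generated by $(G_{ik})_{i,k\le N}$. Put $x=\Pi_N\E[e_j|\mathfrak G_N]$ and $y=\Pi_N\E[e_l|\mathfrak G_N]$. These vectors have norm at most one, and by martingale convergence they tend to $e_j$ and $e_l$ in mean square as $N\to\infty$. Set $Y=\sum_{k>N}p_{n,k}\langle x,z_k\rangle\langle z_k,y\rangle$. Then
\[
|\langle e_j,\Gamma_ne_l\rangle-Y|\le\|\Gamma_n\|\big(\|x-e_j\|+\|y-e_l\|\big)+\sum_{k\le N}p_{n,k}\|z_k\|^2 .
\]
The right side tends to zero in probability when $n\to\infty$ and then $N\to\infty$.

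Given $\mathfrak G_N$, the variable $Y$ is a quadratic form in the independent Gaussians $G_{ik}$, $i\le N<k$. Its conditional mean is $\langle x,S^2y\rangle\sum_{k>N}p_{n,k}$. In the same double limit, this mean tends in probability to $\mu=\langle e_j,S^2e_l\rangle$. Applying the Carbery--Wright inequality conditionally, we get
\[
\limsup_n\Prob\big(|\langle e_j,\Gamma_ne_l\rangle|\le t\big)\le\E\min\big\{1,c_0(2t/|\mu|)^{1/2}\big\}.
\]
By Proposition~\ref{P_as}(ii), the right side tends to zero with $t$.

Finally, $\langle e_j,\Lambda_ne_l\rangle=\kappa_n\langle e_j,\Gamma_ne_l\rangle/(\beta_j\beta_l)$. The lower limit in $n$ of the probability of \eqref{E_tails} therefore tends to one as $c\to0$. The probability that \eqref{E_tails} holds infinitely often is at least this lower limit.
\end{IEEEproof}

\emph{Transfer through correlated tails.} In the MST bound, the edge $jl$ has weight $1/|K_{jl}|$. The next proposition replaces this by a weight that is small when the columns $Ke_j$ and $Ke_l$ are long and correlated. The proof adds to the state a small component that carries the current and is not used up. This device comes from state conversion in quantum query complexity \cite{LMRSS,BY}. The statement is deterministic, and holds in finite or infinite dimension.

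\begin{proposition}\label{P_transfer}
Let $B$ be non-resonant, and let $\cI,\cF\subset\{1,\dots,n\}$ be disjoint, with $|\cF|\ge2$. Let $K\ge0$ be a real available matrix on $E_n$ with $Ke_i=0$ for $i\in\cI$. For $M\in(0,\infty]$, put
\[
R=(I+K/M)^{-1},\qquad y_j=KRe_j,\qquad w=\max_{j,l\in\cF,\ j\ne l}\frac{\|y_j\|+\|y_l\|}{|\langle y_j,y_l\rangle|},
\]
and suppose that the denominators are nonzero. Let $\psi_0,\psi_1$ be unit vectors supported in $\cF$, and let $T>0$. Then some $Q\in\cC_T$ fixes $e_i$ for all $i\in\cI$ and satisfies
\[
\|Q\psi_0-\psi_1\|\le4\sqrt{|\cF|\,w/T}.
\]
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{P_avail}(i), we may assume that $\psi_0$ and $\psi_1$ have nonnegative coordinates. Let $\circ$ denote the coordinatewise product, and put $\rho_0=\psi_0\circ\psi_0$ and $\rho_1=\psi_1\circ\psi_1$.

\emph{Currents.} Define $J(x)=2\,\mathrm{Im}(\bar x\circ Kx)$. Since $K$ is real, real vectors $a,b$ satisfy
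\[
J(a+\iu b)=2(a\circ Kb-b\circ Ka).
\]
This is bilinear in $(a,b)$. By rescaling $a$ and $b$, any real multiple $c\,J(a+\iu b)$ can be written as $J(x)$ with $\|x\|^2=2|c|\,\|a\|\,\|b\|$.

Take $a=Re_j$ and $b=Ry_l$. Using $R=I-KR/M$, we find
\begin{align*}
\tfrac12J(Re_j+\iu Ry_l)&=(e_j-y_j/M)\circ KRy_l-(y_l-KRy_l/M)\circ y_j\\
&=\langle y_j,y_l\rangle e_j-y_j\circ y_l .
\end{align*}
Exchanging $j$ and $l$ and subtracting gives
\[
J(Re_j+\iu Ry_l)-J(Re_l+\iu Ry_j)=2\langle y_j,y_l\rangle(e_j-e_l).
\]
Since $\|R\|\le1$, for distinct $j,l\in\cF$ and real $c$ we can write $c(e_j-e_l)=J(x)+J(x')$ with $\|x\|^2+\|x'\|^2\le|c|w$. Both vectors vanish on $\cI$.

Fix $l\in\cF$. The difference $\rho_1-\rho_0$ is a combination of the vectors $e_j-e_l$, $j\in\cF\setminus\{l\}$, whose coefficients have moduli summing to at most $2$. After rescaling, we obtain $p=2(|\cF|-1)$ vectors $x_1,\dots,x_p$, vanishing on $\cI$, with
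\begin{equation}\label{E_current}
\frac1p\sum_{q=1}^pJ(x_q)=\frac{\rho_1-\rho_0}{T},\qquad\sum_{q=1}^p\|x_q\|^2\le\frac{4|\cF|w}{T}.
\end{equation}

\emph{An exact trajectory.} Put $\sigma=\sum_q\bar x_q\circ x_q$, and define coordinatewise
\[
r(t)=\sqrt{(1-t/T)\rho_0+(t/T)\rho_1+\sigma},\qquad Z_q(t)=\diag\big(x_q/r(t)\big).
\]
At an index where $\sigma$ vanishes, we set the entry of $Z_q$ to zero; by \eqref{E_current}, $r$ is constant there. At the other indices, $r$ is positive and smooth. Each $Z_q$ is a contraction, and $Z_qr=x_q$. Let
\[
H(t)=\frac1p\sum_qZ_q(t)^*KZ_q(t)+D(t),
\]
where $D(t)$ is real and diagonal, vanishes where $\sigma$ does, and is chosen so that $\mathrm{Re}(Hr)=0$. By \eqref{E_current},
\[
2\,r\circ\mathrm{Im}(Hr)=\frac1p\sum_qJ(x_q)=2\,r\circ\dot r .
\]
Hence $\iu\dot r=Hr$.

The path $H$ is continuous, available by Proposition~\ref{P_avail}(ii), and annihilates $e_i$ for $i\in\cI$. Its propagator gives $Q\in\cC_T$ that fixes these $e_i$ and maps $r(0)$ to $r(T)$. Both $\|r(0)-\psi_0\|^2$ and $\|r(T)-\psi_1\|^2$ are at most the sum of the coordinates of $\sigma$, which is bounded in \eqref{E_current}.
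\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T_gauss}]
If $\sum_k\lambda_k^2s_k^2<\infty$, then $AB$ is almost surely Hilbert--Schmidt. Thus $e_1=Be_1/\beta_1\in\Dom A$, and Proposition~\ref{P_limit} gives $\tau_{SS}\ge1/\|Ae_1\|>0$.

Now assume \eqref{E_series}. We prove \eqref{E_goal}. For integers $M\ge1$, put
\[
R_M=(I+A/M)^{-1},\qquad A_M=AR_M=M(I-R_M).
\]
Then $R_M\to I$ strongly, and the eigenvalues of $A_M$ increase to those of $A$.

\emph{Case 1: $\sum_k\lambda_ks_k^2=\infty$.} Fix $m$ and let $K_M=P_mA_MP_m$. Apply Proposition~\ref{P_tails} with $\Lambda_M=A_M$. Along a subsequence, $K_M/\kappa_M$ converges to a matrix $K$ on $E_m$ with no zero entry.

Let $H_M=A+M(I-P_m)$. By Trotter's formula and Proposition~\ref{P_avail}(i), $e^{-\iu tH_M}\in\cC_t$. For $\xi\in E_m$, we have $R_M\xi\in\Dom A$ and
\[
H_MR_M\xi=M\xi-MP_mR_M\xi=K_M\xi .
\]
The derivative of $e^{\iu tH_M}R_Me^{-\iu tK_M}\xi$ is therefore $\iu e^{\iu tH_M}(I-R_M)K_Me^{-\iu tK_M}\xi$. Integrating, we get
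\[
\|(e^{-\iu tH_M}-e^{-\iu tK_M})P_m\|\le(2+t\|K_M\|)\,\|(I-R_M)P_m\| .
\]
Take $t=\theta/\kappa_M$ and let $M\to\infty$ along the subsequence. This shows that $e^{-\iu\theta K}P_m\in\cC_0$ for every $\theta\ge0$. All positive multiples of $K$ are thus available, and Proposition~\ref{P_avail}(iii) gives \eqref{E_goal}.

\emph{Case 2: $\sum_k\lambda_ks_k^2<\infty$.} By Propositions~\ref{P_as}(iii) and \ref{P_avail}(iv), the matrices $K^{(n)}$ are defined and available. They are real and positive semidefinite. We use \eqref{E_tails} with $\Lambda_M=A_M^2$, for which $\kappa_M\to\infty$ by \eqref{E_series}. There are two steps.

\emph{Moving one state while holding others.} Let $\cI$ and $\cF$ be disjoint finite sets with $|\cF|\ge2$, and let $\psi_0,\psi_1$ be unit vectors supported in $\cF$. We claim that for every $\eps>0$,
\begin{equation}\label{E_move}
\text{some }Q\in\cC_\eps\text{ fixes }e_i\text{ for all }i\in\cI\text{ and satisfies }\|Q\psi_0-\psi_1\|\le\eps .
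\end{equation}
Let $P$ be the projection onto the span of the $e_i$, $i\in\cI$. For large $n$, we apply Proposition~\ref{P_transfer} to the available matrix $K=(I-P)K^{(n)}(I-P)$.

Write $R^{(n)}=(I+K^{(n)}/M)^{-1}$. The vector $R^{(n)}e_j$ is the orthogonal projection of $R_Me_j$ onto $E_n$ for the inner product $\langle x,y\rangle+M^{-1}\langle A^{1/2}x,A^{1/2}y\rangle$. By the core property, it tends to $R_Me_j$ as $n\to\infty$. For $j\in\cF$,
\[
(I+K/M)^{-1}e_j=R^{(n)}e_j-R^{(n)}P\,(PR^{(n)}P)^{-1}PR^{(n)}e_j ,
\]
where the inverse is taken on $\Ran P$. Indeed, the right side is annihilated by $P$, and $I+K^{(n)}/M$ maps it into $e_j+\Ran P$. Since $y_j=M\big(e_j-(I+K/M)^{-1}e_j\big)$ and $MPR_Me_j=-PA_Me_j$, it follows that
\[
\lim_{n\to\infty}y_j=A_Me_j-R_MP\,(PR_MP)^{-1}PA_Me_j .
\]
The last term stays bounded as $M\to\infty$, because $PR_MP\to P$ and $|\langle e_i,A_Me_j\rangle|\le\|A^{1/2}e_i\|\,\|A^{1/2}e_j\|$. Along the subsequence given by \eqref{E_tails}, we therefore have, for $j,l\in\cF$,
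\[
\lim_n\|y_j\|=O(\kappa_M^{1/2}),\qquad\lim_n|\langle y_j,y_l\rangle|\ge c\,\kappa_M-O(\kappa_M^{1/2}).
\]
Choosing first $M$ and then $n$ makes $w$ arbitrarily small. This proves \eqref{E_move}.

\emph{Rotations.} Fix distinct $j,l\le m$ and $\theta\in[0,\pi/2]$. By \eqref{E_tails}, $\|A_Me_j\|$ is unbounded in $M$, so $e_j\notin\Dom A$. Put $a=(I-P_m)K^{(n)}e_j$. Then $\|a\|$ increases to infinity with $n$. Otherwise, the functional $\xi\mapsto\langle A^{1/2}e_j,A^{1/2}\xi\rangle$ would be bounded for the norm of $\cH$ on a core of $A^{1/2}$, and $e_j$ would belong to $\Dom A$.

Let $x=a/\|a\|$. Keep only those rows and columns of $K^{(n)}$ whose index is $j$ or lies in the support of $x$, and set the others to zero. The matrix and the vector $x$ are real, so we can adjust the retained diagonal entries to get an available matrix $H$ with
\[
He_j=\|a\|\,x,\qquad Hx=\|a\|\,e_j,\qquad He_i=0\quad(i\le m,\ i\ne j).
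\]
Now compose three operations, with $\cI=\{1,\dots,m\}\setminus\{l\}$. First move $e_l$ to $x$ by \eqref{E_move}. Then apply $H$ for the time $\theta/\|a\|$. Finally, move $x$ to $e_l$ by \eqref{E_move}. The product belongs to $\cC_{2\eps+\theta/\|a\|}$, and agrees with the rotation \eqref{E_givens} on each $e_i$, $i\le m$, up to an error $2\eps$. Multiply it on the right by $P_m$, and let $\eps\to0$ and then $n\to\infty$. Every rotation \eqref{E_givens}, multiplied by $P_m$, is thus in $\cC_0$, and \eqref{E_goal} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T_rate}]
On $\Ran\Pi_d$, the real symmetric matrix $\Pi_dB\Pi_d$ has a density, so it is almost surely non-resonant. It converges to $B$ in norm. Its eigenvalues $\beta^{(d)}_j$, ordered by decreasing modulus, and its real eigenvectors $e_j^{(d)}$, with suitable signs, thus converge to $\beta_j$ and $e_j$ for each $j$.

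Apply Proposition~\ref{P_tails} with $\Lambda_d=A^2\Pi_d$, so that $\kappa_d=\Sigma_d$. For all $j,l$,
\begin{equation}\label{E_trunc}
\big|\langle Ae_j^{(d)},Ae_l^{(d)}\rangle\big|=\Sigma_d\,\frac{|\langle e_j^{(d)},\Gamma_de_l^{(d)}\rangle|}{|\beta_j^{(d)}\beta_l^{(d)}|}\asymp_\Prob\Sigma_d .
\end{equation}

\emph{Upper bound.} There is an almost surely finite $m\ge2$ such that, for all large $d$, both $\psi_0$ and $\psi_1$ lie within $\eps/4$ of unit vectors in the span of $e_1^{(d)},\dots,e_m^{(d)}$. Apply Proposition~\ref{P_transfer} to these unit vectors in the space $\Ran\Pi_d$, with $K=A\Pi_d$, $M=\infty$, $\cI=\emptyset$ and $\cF=\{1,\dots,m\}$. By \eqref{E_trunc}, $w=O_\Prob(\Sigma_d^{-1/2})$. Take $T=2^{12}mw/\eps^4$, so that the error is at most $\eps^2/16$. Proposition~\ref{P_select} then gives propagators of duration at most $T'$, for any $T'>T$, with error less than $\eps/2$. Hence $\tau_\eps^{(d)}(\psi_0,\psi_1)\le T$.

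\emph{Lower bound.} Let $\psi_0$ and $\psi_1$ be multiples of $e_j$ and $e_l$, with $j\ne l$. Inequality \eqref{E_flux}, applied to the projection onto $e_j^{(d)}$, gives
\[
\tau^{(d)}_\eps(\psi_0,\psi_1)\ge\frac{1-\eps-o(1)}{\|Ae_j^{(d)}\|}.
\]
By \eqref{E_trunc}, the denominator is $O_\Prob(\Sigma_d^{1/2})$.
\end{IEEEproof}

\section{Conclusion}

Among bounded control Hamiltonians, a positive approximate control time is exceptional as soon as the drift is unbounded. It occurs only on a meagre set and, for drifts with compact resolvent, only outside a prevalent set. A critical spectral growth arises from the competition between the drift eigenvalues and the decay of the couplings. For nonnegative diagonal drifts and the real Gaussian ensemble, it is given by the series $\sum_k\lambda_k^2s_k^2$, whose partial sums also fix the order of the transfer times of the truncations. In this ensemble the elementary flux bound is the only obstruction: almost surely, the control time is positive exactly when an eigenvector of the control Hamiltonian lies in the domain of the drift.

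Two questions are not settled here. The proof of prevalence uses the compactness of the resolvent, and we do not know whether it extends to every unbounded drift. The proof of the threshold uses time-reversal symmetry, in Proposition~\ref{P_transfer} and in the construction of the rotations, and we do not know whether the same series decides the complex Hermitian ensemble.

\begin{thebibliography}{99}

\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J. Glaser, ``Time optimal control in spin systems,'' \emph{Phys. Rev. A}, vol.~63, 032308, 2001.

\bibitem{AC} A.~Agrachev and T.~Chambrion, ``An estimation of the controllability time for single-input systems on compact Lie groups,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~12, pp.~409--441, 2006.

\bibitem{ABGS} A.~Agrachev, U.~Boscain, J.-P. Gauthier, and M.~Sigalotti, ``A note on time-zero controllability and density of orbits for quantum systems,'' in \emph{Proc. 56th IEEE Conf. Decision and Control}, 2017.

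\bibitem{Flux} T.~Chambrion, ``Flux-based time bounds for harmonically degenerate quantum systems,'' arXiv:2610.26205.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M.~Slemrod, ``Controllability for distributed bilinear systems,'' \emph{SIAM J. Control Optim.}, vol.~20, pp.~575--597, 1982.

\bibitem{MS} P.~Mason and M.~Sigalotti, ``Generic controllability properties for the bilinear Schr\"odinger equation,'' \emph{Comm. Partial Differential Equations}, vol.~35, pp.~685--706, 2010.

\bibitem{BCT} K.~Beauchard, J.-M. Coron, and H.~Teismann, ``Minimal time for the bilinear control of Schr\"odinger equations,'' \emph{Systems Control Lett.}, vol.~71, pp.~1--6, 2014.

\bibitem{Lonigro} D.~Lonigro, ``Rank-one quantum control in infinite dimensions with application to closed waveguides,'' arXiv:2612.48969.

\bibitem{BP1} K.~Beauchard and E.~Pozzoli, ``Examples of small-time controllable Schr\"odinger equations,'' arXiv:2407.05698.

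\bibitem{BP2} K.~Beauchard and E.~Pozzoli, ``Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms,'' arXiv:2410.02383.

\bibitem{BDP} R.~Buffe, A.~Duca, and H.~Parada, ``Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings,'' arXiv:2610.29952.

\bibitem{BCC} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``Small time reachable set of bilinear quantum systems,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012, arXiv:1207.1958.

\bibitem{CM1} T.~Chambrion and C.~Mendico, ``Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth,'' arXiv:2611.12502.

\bibitem{CM2} T.~Chambrion and C.~Mendico, ``Minimal control time of large generic quantum systems at critical spectral growth: A minimum-spanning-tree analysis,'' arXiv:2611.14091.

\bibitem{Vecer} J.~Vecer, ``Frieze's $\zeta(3)$ and the Avram--Bertsimas constant under Haar conjugation,'' arXiv:2611.31583.

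\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke, ``Prevalence: A translation-invariant `almost every' on infinite-dimensional spaces,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, pp.~217--238, 1992.

\bibitem{Campbell} E.~Campbell, ``Random compiler for fast Hamiltonian simulation,'' \emph{Phys. Rev. Lett.}, vol.~123, 070503, 2019.

\bibitem{FP} P.~Facchi and S.~Pascazio, ``Quantum Zeno dynamics: Mathematical and physical aspects,'' \emph{J. Phys. A}, vol.~41, 493001, 2008.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Berlin: Springer, 1976.

\bibitem{CW} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol.~8, pp.~233--248, 2001.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek, and M.~Szegedy, ``Quantum query complexity of state conversion,'' in \emph{Proc. 52nd IEEE Symp. Foundations of Computer Science}, 2011, pp.~344--353.

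\bibitem{BY} A.~Belovs and D.~Yolcu, ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003.

\end{thebibliography}

\end{document}
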